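# THE SMOOTHED COMPLEXITY OF NEWTON'S METHOD WITH A TRUST REGION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, how much a small random perturbation of the objective can do for the classical trust region Newton's method. The objective on $R^n$ may be nonconvex. Its values, its first two derivatives, and the Lipschitz constant of its Hessian are bounded by 1, and the perturbation is bounded by $\sigma$ in the same sense. The dimension is fixed and $\sigma$ is sufficiently small. For an explicit multiscale perturbation and every objective, we prove that with probability at least $1-\sigma$ the method converges to a nondegenerate local minimizer and attains accuracy $\epsilon$ in $\sigma^{-O(\log\log n)}+\log_2\log_2(1/\epsilon)$ iterations. Conversely, for $n\ge 17$ and every distribution of the perturbation, there is an objective on which, with the same probability, the method needs $\sigma^{-\Omega(\log\log n)}$ iterations. Thus no such model gives a polynomial smoothed bound. For linear perturbations the lower bound is $\sigma^{-\Omega(n)}$.

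**Key words.** Newton's method, trust region, smoothed analysis, quadratic convergence, lower bounds

## 1. Introduction.

A trust region Newton's method minimizes a function $F:R^n\to R$ by solving, at each iterate $x$, a problem of the form

$$\min\{\psi(w):\|w\|\le\Delta\},\qquad \psi(w)=\nabla F(x)^Tw+\tfrac12w^T\nabla^2F(x)w. \tag{1.1}$$

We write $-m(x,\Delta)$ for the optimal value of (1.1). Moré and Sorensen [1983] showed how to compute a step which attains a fixed fraction of $m(x,\Delta)$. They proved that on a compact level set such steps lead to a limit point satisfying the second order necessary conditions. They also proved quadratic convergence when the Hessian is Lipschitz continuous and is nonsingular at a limit point. Their 52 test runs used only 2580 subproblems in all.

This theory does not say how long one must wait for the quadratic convergence to begin. We study that question for the following standard form of the method.

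ALGORITHM (1.2). *Let $\mu,\beta\in(0,1)$ and $x_0\in R^n$ be given, and let $\Delta_0=1$. For $k=0,1,2,\dots$*

1) *Form the model $\psi_k$ from $g_k=\nabla F(x_k)$ and $B_k=\nabla^2F(x_k)$.*
2) *If $B_k$ is positive definite and $\|B_k^{-1}g_k\|\le\Delta_k$, let $s_k=-B_k^{-1}g_k$. Otherwise choose $s_k$ with $-\psi_k(s_k)\ge\beta\, m(x_k,\Delta_k)$ and $\|s_k\|\le2\Delta_k$.*
3) *If $F(x_k)-F(x_k+s_k)\ge-\mu\psi_k(s_k)$, the iteration is successful: let $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\min\{2\Delta_k,1\}$. Otherwise let $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$.*

The choice in step 2 may be any measurable function of the values and derivatives computed so far. An exact solution of (1.1) qualifies, and so does the step of Moré and Sorensen when the multiplier zero is tried first.

In the worst case the wait has no bound in terms of the smoothness of $F$. The available complexity bounds are powers of the reciprocal of the accuracy $\epsilon$ (Nesterov and Polyak [2006]; Cartis, Gould, and Toint [2012]). Such powers cannot be avoided (Cartis, Gould, and Toint [2010]; Carmon, Duchi, Hinder, and Sidford [2020]; Hollender and Zampetakis [2023]).

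The bad examples are delicate, however. It is natural to follow Spielman and Teng [2004] and ask what happens when $F$ is the sum of an arbitrary function and a random perturbation of size $\sigma$. Sard's theorem shows that almost every linear perturbation makes all critical points nondegenerate. Covering arguments in the manner of Yomdin [1983] make this quantitative, but they lose a power of $\sigma$ for each variable. Cortild and Cartis [2026] have recently given smoothed analyses of gradient, conjugate gradient, cubic regularization, and Gauss–Newton methods, with an improved dependence on $\epsilon$, in particular for convex functions. We know of no earlier result which determines how the power of $\sigma$ must depend on the dimension for Newton's method on nonconvex functions.

We show that the best possible power is of order $\log\log n$. Let $|||f|||$ be the largest of $\sup|f|$, $\sup\|\nabla f\|$, $\sup\|\nabla^2f\|$, and the Lipschitz constant of $\nabla^2f$, and put

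$$J=\lceil\log_2\log_2n\rceil .$$

In Section 3 we define a random function $W_0$ with $|||W_0|||\le1$. It is a sum of independent, localized quadratics of all dyadic widths, and its distribution depends on neither $f$ nor $\sigma$.

THEOREM (1.3). *Let $n\ge2$ and let $\sigma>0$ be sufficiently small in terms of $n,\mu,\beta$. Fix any $x_0$ and any $f$ with $|||f|||\le1$, and apply Algorithm (1.2) to $F=f+\sigma W_0$. With probability at least $1-\sigma$, the iterates converge to a point $x^*$ with $\nabla F(x^*)=0$ and $\nabla^2F(x^*)$ positive definite, and for every $\epsilon\in(0,\frac12]$,*

$$\|x_k-x^*\|\le\epsilon\quad\text{whenever}\quad k\ge\sigma^{-(24J+121)}+\log_2\log_2(1/\epsilon).$$

THEOREM (1.4). *Let $n\ge17$ and let $\sigma>0$ be sufficiently small in terms of $n$. For every probability distribution of functions $W$ with $|||W|||\le\sigma$ there is a $C^\infty$ function $f$ with $|||f|||\le1$ which has the following property. With probability at least $1-\sigma$, Algorithm (1.2) applied to $F=f+W$ from $x_0=0$ satisfies*

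$$\|\nabla F(x_k)\|\ge\sigma^{J}\quad\text{for all}\quad k<\sigma^{-(J-2)/45}.$$

Theorem (1.4) excludes every bound of the form $C(n)\,\sigma^{-p}\log^p(1/\epsilon)$ with $p$ independent of $n$, whatever the distribution of the perturbation. Theorem (1.3) shows that a suitable distribution misses such a bound by very little. The distribution matters: for linear perturbations we prove that the exponent is at least proportional to $n$.

Both theorems rest on one count. The near-critical points in a region with $d$ nearly flat directions form a family with $d$ parameters. To have $l$ flat directions at a finer scale requires about $l^2/2$ coincidences among the entries of the perturbed Hessian. Hence $l$ is at most of order $\sqrt d$, and only about $\log\log n$ changes of scale are possible.

For the lower bound we make Newton's method achieve this count. The objective leads the iterates to measure the perturbation in $\sqrt d$ of the variables, to record the result in the others, and then to enter a region where the recorded part is subtracted. The plan of cancelling the noise and then running a counter was used for a discrete local search by Michel and Scott [2024], with a different mechanism. Building a function around prescribed Newton iterates is the technique of Cartis, Gould, and Toint [2010].

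Section 2 relates slow iterations to nearly degenerate critical points. Theorem (1.3) is proved in Section 3 and Theorem (1.4) in Section 4. Linear perturbations are treated in Section 5.

## 2. Structure of the iteration.

In this section and the next we assume that $|||F|||\le2$, and $C$ denotes positive constants which depend only on $n,\mu,\beta$. At a point $x$ we write $g$ for the gradient, $B$ for the Hessian, and $\lambda_1$ for the smallest eigenvalue of $B$. Taylor's theorem gives

$$|F(x+w)-F(x)-\psi(w)|\le\tfrac13\|w\|^3,\qquad \|\nabla F(x+w)-g-Bw\|\le\|w\|^2. \tag{2.1}$$

We use the following facts from Moré and Sorensen [1983, Lemma (2.1) and equation (4.4)]; see also Sorensen [1982]. If $p$ solves (1.1), then there is a $\lambda\ge0$ such that $B+\lambda I$ is positive semidefinite, $\lambda(\Delta-\|p\|)=0$, and

$$(B+\lambda I)p=-g,\qquad m(x,\Delta)=\tfrac12\big(p^T(B+\lambda I)p+\lambda\Delta^2\big). \tag{2.2}$$

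Since $g^Tp\le0$, we have $\psi(tp)\le t^2\psi(p)$ for $0\le t\le1$. Thus $m(x,\Delta)$ is nondecreasing in $\Delta$, while $m(x,\Delta)/\Delta^2$ is nonincreasing. If $m(x,\cdot)$ vanishes identically, put $\omega(x)=0$. Otherwise there is a unique $\omega=\omega(x)>0$ with $m(x,\omega)=\omega^3$. In both cases $\omega^3\le2\omega+\omega^2$, so that $\omega\le2$, and

$$m(x,\Delta)\ge\omega\min\{\Delta,\omega\}^2. \tag{2.3}$$

Let $a=3/((1-\mu)\beta)$. By (2.1), iteration $k$ is successful if $m(x_k,\Delta_k)\ge a\Delta_k^3$. In particular, it is successful if $\Delta_k\le\omega(x_k)/a$.

We call $x$ *regular* if $\lambda_1>4a\,\omega(x)$. We call the index $k$ *terminal* if $x_k$ is regular and $\|B_k^{-1}g_k\|\le\Delta_k$.

LEMMA (2.4). *Let $x_k$ be regular. If $k$ is not terminal, then iteration $k$ is successful and $\Delta_k<\frac12$. If $k$ is terminal, then the iterates converge to a point $x^*$ with zero gradient and positive definite Hessian, and $\|x_{k+i}-x^*\|\le2^{-2^i}$ for $i\ge0$.*

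*Proof.* Let $\delta=\|B_k^{-1}g_k\|$. For $0<\Delta<\delta$ the solution of (1.1) lies on the boundary, and (2.2) gives $m(x_k,\Delta)\ge\frac12\lambda_1\Delta^2$. This excludes $0<\omega<\delta$. If $\omega=0$ then $\delta=0$. Hence $\delta\le\omega<\lambda_1/(4a)\le\frac16$. If $\Delta_k<\delta$, the same estimate gives $m(x_k,\Delta_k)\ge2a\Delta_k^3$, which proves the first assertion.

Now suppose only that $B_k$ is positive definite, that $\delta\le\Delta_k$, and that $h=\delta/\lambda_1\le1/(4a)$. The Newton step has predicted reduction at least $\frac12\lambda_1\delta^2\ge2a\delta^3$, so it is accepted by (2.1). Denote quantities at $x_{k+1}$ by primes. Since $h\le\frac1{12}$,

$$\lambda_1'\ge\lambda_1-2\delta\ge\tfrac56\lambda_1,\qquad \|g'\|\le\delta^2,\qquad \delta'\le\delta/10,\qquad h'\le2h^2.$$

The supposition therefore persists. The steps have total length at most $\frac{10}9\delta$, so the limit has a positive definite Hessian. Finally, $2h_{k+i}\le6^{-2^i}$ and $\|x_{k+i}-x^*\|\le\frac{20}9h_{k+i}$. ■

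We say that $x$ is *$(\rho,l)$-flat* if $\|g\|\le\rho^2$, $\lambda_1\ge-\rho$, and $B$ has at least $l$ eigenvalues which do not exceed $\rho$. This property is preserved when $\rho$ increases.

LEMMA (2.5). *Suppose that $x$ is not regular, and let $\omega=\omega(x)$. Then there is an $(8a\omega,1)$-flat point $x'$ with $\|x'-x\|\le\omega$ and $|F(x')-F(x)|\le2\omega^3$.*

*Proof.* If $\omega=0$, then $g=0$ and $\lambda_1=0$, and we take $x'=x$. Otherwise let $x'=x+p$, where $p$ solves (1.1) for $\Delta=\omega$. Equation (2.2) gives $\lambda\le2\omega$. Then (2.1) gives the bound on the values, and also $\|\nabla F(x')\|\le\lambda\omega+\omega^2\le3\omega^2$. Since $-2\omega\le\lambda_1\le4a\omega$, the smallest eigenvalue of $\nabla^2F(x')$ lies in $[-4\omega,(4a+2)\omega]$. ■

We call iteration $k$ *productive* if it is successful, $x_k$ is not regular, and $\Delta_k\ge\omega(x_k)/(2a)$. By (2.3), a productive iteration reduces $F$ by at least $\omega(x_k)^3/C$.

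LEMMA (2.6). *Suppose that no index $k<T$ is terminal. Suppose also that $\omega(x_k)\ge\omega_*$ whenever $k<T$ and $x_k$ is not regular, where $0<\omega_*\le1$. If $\Pi$ of the first $T$ iterations are productive, then*

$$T\le C(\Pi+1)\log(2/\omega_*).$$

*Proof.* At an unsuccessful iteration $x_k$ is not regular and $\Delta_k>\omega(x_k)/a$. Hence all the radii are at least $\omega_*/(2a)$, and an unsuccessful iteration is followed by one which is unsuccessful or productive.

A successful iteration which is not productive has $\Delta_k<\frac12$, either by Lemma (2.4) or because $\omega\le2$. It therefore doubles the radius. Thus a stretch without productive iterations consists of doublings followed by halvings, and its length is at most $2\log_2(2a/\omega_*)$. ■

## 3. Multiscale perturbations.

For each $n$, fix a $C^\infty$ function $\chi$ which equals 1 on the unit ball and vanishes outside the ball of radius 2. For $i\ge0$ and $r=2^{-i}$, consider the closed balls $Q$ of radius $r$ whose centers $c$ lie in the lattice $(r/\sqrt n)Z^n$. Every point is within $r/2$ of one of these centers, and within $2r$ of at most $C$ of them.

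To each $Q$ attach a quadratic $q_Q(w)=v^Tw+\frac12w^TVw$. The vector $v$ is uniform in the unit ball, and the symmetric matrix $V$ is uniform in the unit ball of the Frobenius norm. All these coefficients are independent. Define

$$W_0(x)=\kappa\sum_{i\ge0}\frac{8^{-i}}{(i+1)^2}\sum_{Q\text{ of radius }2^{-i}}(\chi q_Q)\big(2^i(x-c)\big). \tag{3.1}$$

The $i$th term and its derivatives up to order three are bounded by $C\kappa(i+1)^{-2}$. We can therefore choose $\kappa=\kappa(n)\in(0,1]$ so that $|||W_0|||\le1$ always holds. The construction is akin to a random wavelet series (Aubry and Jaffard [2002]).

Let $F=f+\sigma W_0$, and let $F_Q$ be $F$ with the term belonging to $Q$ omitted. On $Q$,

$$F(x)=F_Q(x)+\tau r^2v^T(x-c)+\tfrac12\tau r\,(x-c)^TV(x-c),\qquad \tau=\frac{\sigma\kappa}{(i+1)^2}.$$

Put $H=\nabla^2F_Q(c)$, and let $d(Q)$ be the number of eigenvalues of $H$ in $[-10r,10r]$. Neither depends on the coefficients of $Q$, and

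$$\|\nabla^2F(x)-H\|\le3r,\qquad x\in Q. \tag{3.2}$$

Let $\nu(Q,\rho,l)$ be the largest number of $(\rho,l)$-flat points in $Q$ at mutual distances at least $\rho$. In the next estimate it is essential that the exponent of $\tau$ involves $d(Q)$ rather than $n$.

LEMMA (3.3). *Let $0<\rho\le r$ and $1\le l\le n$. Conditionally on the coefficients of all other balls,*

$$\mathbf E\,\nu(Q,\rho,l)\le C\tau^{-d(Q)}\Big(\frac{\rho}{\tau r}\Big)^{l(l+1)/2}.$$

*Proof.* Let $d=d(Q)$. Use orthonormal coordinates $x-c=(u,y)$ which diagonalize $H$, where $y\in R^d$ corresponds to the eigenvalues in $[-10r,10r]$. The distribution of $(v,V)$ is the same in these coordinates.

Suppose that $x\in Q$ is $(\rho,l)$-flat. Let $S$ be spanned by $l$ orthonormal eigenvectors of $\nabla^2F(x)$ with eigenvalues in $[-\rho,\rho]$. For $z\in S$, (3.2) gives $\|Hz\|\le4r\|z\|$, and hence $\|z_u\|\le0.4\|z\|$. Thus $l\le d$, and the $y$-rows of the matrix of these eigenvectors have singular values in $[0.9,1]$. By the Cauchy–Binet formula, some $l$ of these rows form a matrix whose inverse has norm at most $C$. Let $K$ be the set of their indices. Every $z_K\in R^l$ then extends to a vector $z\in S$ with $\|z\|\le C\|z_K\|$.

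Now fix all entries of $(v,V)$ except $v_y$ and $V_{yy}$. The set

$$Z=\{x\in Q:\|\nabla_uF(x)\|\le\rho^2\}$$

does not depend on the remaining entries, and it contains all the flat points in question. For two points of $Z$, (3.2) gives

$$2\rho^2\ge10r\|u-u'\|-3r\big(\|u-u'\|+\|y-y'\|\big),$$

so that $\|u-u'\|\le\rho+\|y-y'\|$. Hence $Z$ can be covered by $C(r/\rho)^d$ balls of radius $\rho$ with centers in $Z$. Each of them contributes at most $C$ to $\nu(Q,\rho,l)$.

Suppose that the ball with center $\bar x$ contains an $(\rho,l)$-flat point $x\in Q$. The matrix $\bar B=\nabla^2F(\bar x)+4\rho I$ is positive definite, and $z^T\bar Bz\le7\rho\|z\|^2$ on $S$. Its Schur complement on the indices $K$ represents the minimum of $z^T\bar Bz$ for given $z_K$, and so has norm at most $C\rho$. This Schur complement is $\tau rV_{KK}$ plus a matrix which does not involve $V_{KK}$ or $v$. Thus, given $K$ and the other entries of $V$, the block $V_{KK}$ is confined to a ball of radius $C\rho/(\tau r)$.

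Moreover, (3.2) gives $\|\nabla_yF(\bar x)\|\le\rho^2+13r\rho$. Given $V$, this confines $v_y$ to a ball of radius $14\rho/(\tau r)$.

There are at most $2^n$ choices of $K$. The admissible pairs $(v_y,V_{yy})$ for which the ball about $\bar x$ contains a flat point therefore have Lebesgue measure at most $C(\rho/(\tau r))^{d+l(l+1)/2}$. Sum over the centers and integrate over the fixed entries. Since $(v,V)$ has constant density on a bounded set, the result follows. ■

We shall apply Lemma (3.3) only to the balls which the algorithm comes near. Fix an integer $T\ge1$. Call $Q$ *touched* if $x_0$, or one of the points $x_k+s_k$ with $k<T$, lies within $2r$ of its center. The next result is an instance of the principle of deferred decisions.

LEMMA (3.4). *For each ball $Q$ of a given radius, let $X_Q\ge0$ be a random variable whose expectation, conditionally on the coefficients of all other balls, is at most $b$. Then the expected sum of $X_Q$ over the touched balls of this radius is at most $CTb$.*

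*Proof.* The runs on $F$ and on $F_Q$ agree up to and including the choice of the first point within $2r$ of the center of $Q$. Whether $Q$ is touched is thus determined by the coefficients of the other balls. The expected sum is therefore at most $b$ times the expected number of touched balls, and that number never exceeds $CT$. ■

*Proof of Theorem* (1.3). Let $\theta$ be the power of 2 in $(\sigma^2/2,\sigma^2]$, and put

$$P=12J+60,\qquad T=\theta^{-P},\qquad r_j=\theta^{2j}\quad(0\le j\le J).$$

For small $\sigma$ we have $\tau\ge\theta$ at all the radii $r_j$, so Lemma (3.3) holds there with $\theta$ in place of $\tau$.

Call a ball $Q$ of radius $r_j$, $j<J$, *exceptional* if it contains a $(13r_{j+1},l)$-flat point with $l^2\ge2(d(Q)+P+1)$. By Lemma (3.3), this has conditional probability at most $C\theta^{P+1}$. By Lemma (3.4), with probability at least $1-C\theta$ no touched ball is exceptional.

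On this event, let $x'$ be an $(r_J,1)$-flat point within $r_J/2$ of an iterate $x_k$ with $k<T$. For each $j$ choose a ball $Q_j$ of radius $r_j$ whose center is within $r_j/2$ of $x_k$. It is touched and it contains $x'$. Let $d_j=d(Q_j)$. By (3.2), the point $x'$ is $(13r_j,d_j)$-flat. Hence

$$d_{j+1}^2<2(d_j+P+1)\le4\max\{d_j,P+1\}.$$

Induction from $d_0\le n$ gives $d_j\le\max\{4n^{2^{-j}},2\sqrt{P+1}\}$. Since $n^{2^{-J}}\le2$, we conclude that

$$d(Q_J)\le d^*:=2\sqrt{P+1}. \tag{3.5}$$

Let $N(\rho)$ be the sum of $\nu(Q,\rho,1)$ over the touched balls of radius $r_J$ with $d(Q)\le d^*$, and let $\rho_0=r_J\theta^{d^*+3}$. Lemmas (3.3) and (3.4) give

$$\mathbf E\,N(\rho)\le CT\theta^2\rho/\rho_0,\qquad 0<\rho\le\rho_0.$$

By Markov's inequality, with probability at least $1-C\theta$,

$$\sum_{i\ge0}N(2^{-i}\rho_0)\le\theta T,\qquad N(\rho_0/T)=0. \tag{3.6}$$

Suppose that no touched ball is exceptional, that (3.6) holds, and that no index $k<T$ is terminal. We derive a contradiction.

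Let $k<T$, and suppose that $x_k$ is not regular and $8a\omega(x_k)\le\rho\le\rho_0$. The point $x_k'$ of Lemma (2.5) is $(\rho,1)$-flat, and by (3.5) it lies in one of the balls which define $N(\rho)$. The second part of (3.6) thus allows us to take $\omega_*=\rho_0/(8aT)$ in Lemma (2.6).

It remains to count the productive iterations. Since $|F|\le2$, at most $C\rho_0^{-3}$ of them have $8a\omega(x_k)>\rho_0$. Consider those with $\rho/2<8a\omega(x_k)\le\rho$, where $\rho=2^{-i}\rho_0$. Each $x_k'$ lies within $\rho$ of one of $N(\rho)$ fixed $(\rho,1)$-flat points. The trapezoidal rule shows that the values of $F$ at two such points, at distance at most $\rho$, differ by at most $C\rho^3$. Hence $F(x_k)$ lies in a union of $N(\rho)$ intervals of length $C\rho^3$. Each of these iterations reduces $F$ by at least $\rho^3/C$, and $F(x_k)$ never increases. There are therefore at most $CN(\rho)$ of them.

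Lemma (2.6) and (3.6) now yield

$$T\le C(\rho_0^{-3}+\theta T)\log(1/\theta).$$

Since $6\sqrt{P+1}\le\frac12(P+1)+18$, we have $3(2J+d^*+3)\le P-1$. This means that $\rho_0^{-3}\le\theta T$. Thus $1\le C\theta\log(1/\theta)$, which is false for small $\sigma$.

With probability at least $1-C\theta\ge1-\sigma$ there is therefore a terminal index below $T\le\sigma^{-2P-1}$. Lemma (2.4) completes the proof. ■

## 4. Arbitrary perturbations.

We now construct objectives on which Algorithm (1.2) takes a long sequence of full Newton steps. The *excess* of a step from $\xi$ to $\xi^+$, for a function $\Phi$, is $\Phi(\xi^+)$ minus the value at $\xi^+$ of the second order Taylor polynomial of $\Phi$ at $\xi$. A Newton step with positive definite Hessian and nonpositive excess passes the test in step 3. Newton steps and their excesses are invariant under affine changes of variables.

The construction is recursive, and it must tolerate the variables left behind by the outer levels. Let $M$ be a large integer. A *$c$-background* is a function

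$$G(u,x)=\tfrac12u^TAu+E(u,x)$$

such that $A-I$ is positive semidefinite, $\|\nabla E(0)\|$ and $\|\nabla^2E(0)\|$ are at most $cM^{-10}$, and $\nabla^2E$ has Lipschitz constant at most $cM^{-14}$. The vector $u$ may have any dimension, including zero, and no upper bound is placed on $A$. We write $\xi=(u,x)$, and we define

$$n_0=1,\qquad n_j=(n_{j-1}+1)^2.$$

In the following lemma and its proof, the constants in $O(\cdot)$ and the required size of $M$ depend only on $j$, $h$, and $c$. The unit coordinate vectors are denoted by $e_i$.

LEMMA (4.1). *Let $j\ge0$ and $h\ge1$ be integers. For large $M$ there is a random $C^\infty$ function $\phi_j$ on $R^{n_j}$, independent of the choice of $c$, whose support lies in a set $\{\|x\|=O(1),\ |x_1|\le\frac12\}$ and which satisfies*

$$\|\nabla^i\phi_j\|=O(M^{2+9i}),\qquad 0\le i\le3. \tag{4.2}$$

*Moreover, let $G$ be a $c$-background and let $\|\xi_0\|\le cM^{-10}$. With probability $1-O(M^{j-h})$, Newton's iteration for $\Phi(u,x)=G(u,x)+\phi_j(x)$ produces points $\xi_0,\dots,\xi_N$, with $N\ge M^j$, such that:*

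(i) *All these points have $u=O(M^{-10})$ and $x=O(1)$, and $\xi_N=(0,e_1)+O(M^{-10})$.*

(ii) *At $\xi_0,\dots,\xi_{N-1}$ we have $|x_1|\le\frac12$ and $\|\nabla\Phi\|\ge M^{-10(j+1)}$, and $\nabla^2\Phi$ is positive definite.*

(iii) *The last step has excess $O(M^2)$, and the others have nonpositive excess.*

*Proof.* We first compute the effect of $E$ on one step. On bounded sets, $\nabla E$ and $\nabla^2E$ are $O(M^{-10})$. Let $D$ be the Hessian of $\Phi-E$ at $\xi$, and suppose that its eigenvalues are at least $M^{-5}$. Then $\nabla^2\Phi(\xi)$ is positive definite. Let $\xi^\circ$ and $\xi^+$ be the Newton iterates from $\xi$ for $\Phi-E$ and for $\Phi$, and suppose that $\xi$ and $\xi^\circ$ are $O(1)$. We have

$$\big(D+\nabla^2E(\xi)\big)(\xi^+-\xi^\circ)=-\nabla E(\xi)-\nabla^2E(\xi)(\xi^\circ-\xi)=-\nabla E(\xi^\circ)+O(M^{-14}).$$

Hence $\xi^+-\xi^\circ=O(M^{-5})$, and therefore

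$$D(\xi^+-\xi^\circ)=-\nabla E(\xi^\circ)+O(M^{-14}). \tag{4.3}$$

For $j=0$, let $\phi_0(x)=\frac12(x-1)^2$ for $|x|\le\frac14$, with support in $[-\frac12,\frac12]$. By (4.3), the assertions hold with $N=1$.

*Cells.* Let $j\ge1$ and $d=n_{j-1}$. Write $x=(t,z,y)$ with $t\in R$, $z\in R^{d(d+1)}$, and $y\in R^d$. The variable $t$ serves as a clock and $z$ as a memory. The components of $z$ are indexed by the pairs $(p,i)$ with $p\in\{0,e_1,\dots,e_d\}\subset R^d$ and $1\le i\le d$. Put

$$w=M^{-9},\qquad r=M^{-2},\qquad \Gamma=wZ\cap[-M^{-4},M^{-4}].$$

The function $\phi_j$ is assembled from $O(M)$ *stages* $k=0,1,\dots$. Stage $k$ has the clock value $t_k=kw$, except for the return stages described below. For each vector $b$ with components in $\Gamma$, stage $k$ has a *cell*

$$|t-t_k|\le w/4,\qquad \|z-b\|_\infty\le w/4,\qquad \|y\|_\infty\le h+3.$$

On this cell

$$\phi_j(t,z,y)=\tfrac12(t-t_{k+1})^2+\tfrac12\|z-b^+\|^2+Y(y)-kM. \tag{4.4}$$

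Here $b^+=b$ unless we say otherwise, and $t_{k+1}=1$ in the last stage.

The stages form $M$ consecutive *rounds*. A round begins with the following $h+2$ stages for each pair $(p,i)$ in turn.

1) *Probe.* Let $Y(y)=\frac12M^{-5}(y_i-p_i)^2+\frac12\sum_{i'\ne i}(y_{i'}-p_{i'})^2$.

2) *Rounding, for $l=1,\dots,h$.* Draw $\vartheta$ uniformly from $[w/3,2w/3]$. Let $S$ be a smooth nondecreasing function with $S(0)=0$, $S(\zeta+w)=S(\zeta)+w$, and $S'=O(M)$, which is locally constant outside $[\vartheta,\vartheta+M^{-10}]+wZ$. Note that $|S(\zeta)-\zeta|\le w$. Define $\Lambda$ by $\Lambda(0)=0$ and
$$\Lambda'(\zeta)=-\exp\Big(-\int_0^\zeta\frac{d\eta}{1+S(\eta)-\eta}\Big).$$
On bounded intervals $\Lambda''$ lies between positive constants and $\Lambda'''=O(M)$. The Newton map of $\Lambda$ is $\zeta\mapsto1+S(\zeta)$. Let $Y(y)=\Lambda(y_i-p_i-l+1)+\frac12\sum_{i'\ne i}y_{i'}^2$.

3) *Write.* Replace each cell by its subcells $|y_i-p_i-h-\gamma|\le w/4$ with $\gamma\in\Gamma$. On such a subcell $Y(y)=\frac12\|y\|^2$, and $b^+$ is $b$ with its $(p,i)$ component replaced by $\gamma$.

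To each $b$ associate the quadratic

$$q_b(y)=-M^{-5}\Big(\sum_ib_{0,i}\,y_i+\tfrac12\sum_{i,i'}(b_{e_{i'},i}-b_{0,i})\,y_iy_{i'}\Big).$$

The round ends with three more stages.

4) *Entry.* Let $Y(y)=\frac12\|y\|^2-q_b(y)$.

5) *Call.* Restrict the cells to $y_1\le0.6r$, and let $Y(y)=r^3\phi_{j-1}(y/r)-q_b(y)$.

6) *Return.* This stage has the same clock value as the call. Restrict its cells to $y_1\ge0.8r$, and let $b^+=0$ and $Y(y)=\frac12\|y\|^2$.

Thus $t_{k+1}=t_k$ in a call. The numbers $\vartheta$ and the copies of $\phi_{j-1}$ in different stages are independent.

Distinct cells are at distance at least $w/2$ in the maximum norm. Multiply each expression (4.4) by a cutoff which equals 1 on its cell, vanishes at distance $w/8$ or more from it, and has $i$th derivatives $O(M^{9i})$. Let $\phi_j$ be the sum of these products. Their supports are disjoint, and $kM=O(M^2)$. The $i$th derivatives of $r^3\phi_{j-1}(y/r)$ are $O(r^{3-i}M^{2+9i})$. Leibniz's rule gives (4.2), and the support is as stated.

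*Measurement.* We follow the iterates through one round. Suppose that an iterate lies in a cell of a probe, rounding, write, or return stage. By (4.3), the next iterate has

$$(u,t,z)=(0,t_{k+1},b^+)+O(M^{-10}).$$

Its $y$-component is within $O(M^{-10})$ of the Newton iterate for $Y$, except for $y_i$ in a probe.

A round starts with $b=0$. We shall see that every number written is $O(M^{-5})$, and the clock values are $O(M^{-8})$. Hence in a probe $\nabla E(\xi^\circ)=\nabla E(0,0,0,p)+O(M^{-15})$. By (4.3), the probe produces

$$y_i-p_i=-M^5\,\partial_{y_i}E(0,0,0,p)+O(M^{-9})=O(M^{-5}).$$

Each rounding stage changes the offset $\zeta=y_i-p_i-l+1$ into a new offset $y_i-p_i-l=S(\zeta)+O(M^{-10})$. The input $\zeta$ is independent of the number $\vartheta$ of that stage. So, given the past, $S(\zeta)\in wZ$ with probability at least $1-3/M$. Once this has happened, the later rounding stages reproduce the same point of $wZ$. With probability at least $1-(3/M)^h$, the iterate therefore arrives in a subcell of the write stage, and the number written is

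$$b_{p,i}=-M^5\,\partial_{y_i}E(0,0,0,p)+O(M^{-9}).$$

When all the numbers have been written, the Lipschitz bound on $\nabla^2E$ gives

$$\nabla q_b(0)=\nabla_yE(0)+O(M^{-14}),\qquad \nabla^2q_b=\nabla^2_{yy}E(0)+O(M^{-14}). \tag{4.5}$$

*The recursive call.* Let $\bar t$ be the clock value of the call. Put $U=(u,t-\bar t,z-b)$ and $\tilde A=\operatorname{diag}(A,I)$, and regard $\tilde E=E-q_b$ as a function of $(U,y)$. On the call cell, up to a constant,

$$\Phi=\tilde G(U,y)+r^3\phi_{j-1}(y/r),\qquad \tilde G=\tfrac12U^T\tilde AU+\tilde E. \tag{4.6}$$

Let $g$ and $H$ be the gradient and Hessian of $\tilde E$ at $(U,y)=0$. Both are $O(M^{-10})$. Since $(\bar t,b)=O(M^{-5})$, (4.5) shows that $g_y$ and $H_{yy}$ are $O(M^{-14})$. Define

$$\hat A=\tilde A+H_{UU},\qquad \bar U=-\hat A^{-1}g_U,\qquad L=-\hat A^{-1}H_{Uy}.$$

The eigenvalues of $\hat A$ are at least $\frac12$, and $\bar U$ and $L$ are $O(M^{-10})$. Introduce new variables by

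$$U=\bar U+r(u'+Lx'),\qquad y=rx'.$$

Completing the square shows that $r^{-3}$ times the second order Taylor polynomial of $\tilde G$ at $(U,y)=0$ is, up to a constant,

$$\frac1{2r}u'^T\hat Au'+\frac1{r^2}(g_y+H_{yU}\bar U)^Tx'+\frac1{2r}x'^T(H_{yy}+H_{yU}L)x'.$$

The eigenvalues of $\hat A/r$ exceed 1. The coefficients of the other two terms are $O(M^{-10})$ and $O(M^{-12})$. The Taylor remainder, multiplied by $r^{-3}$, has a Hessian with Lipschitz constant $O(M^{-14})$ in the new variables. Its gradient and Hessian vanish at a point within $O(M^{-8})$ of the new origin. Hence $r^{-3}\tilde G$ is a $c'$-background, where $c'$ depends only on $j,h,c$.

Apply (4.3) to the entry stage, with $\tilde E$ in place of $E$. The resulting point has $y=O(M^{-14})$ and $\tilde AU=-g_U+O(M^{-14})$. Therefore $U=O(M^{-10})$ and $\hat A(U-\bar U)=O(M^{-14})$. In the new variables this point is $O(M^{-12})$.

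The point and the background are independent of the copy of $\phi_{j-1}$ in this call. The induction hypothesis thus applies to the right side of (4.6), and it fails with probability $O(M^{j-1-h})$. It yields at least $M^{j-1}$ steps, all with $U=O(M^{-10})$ and $y=O(r)$. Every point but the last has $|y_1|\le r/2$ and lies inside the call cell, so these are Newton steps for $\Phi$. The last point has $y=r(e_1+O(M^{-10}))$ and lies inside the return cell. The return step then starts the next round or, after the last round, arrives at $(0,e_1)+O(M^{-10})$.

*Conclusion.* The $M$ rounds give at least $M^j$ steps. The total probability of failure is $M\cdot O(M^{-h}+M^{j-1-h})=O(M^{j-h})$. We have proved (i), and all of (ii) except the bound on the gradient. Outside the calls, $|\partial_t\Phi|\ge w-O(M^{-10})\ge M^{-10}$. Within a call, the change of variables gives $\|\nabla\Phi\|\ge\frac12r^2M^{-10j}\ge M^{-10(j+1)}$.

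It remains to prove (iii). The term $\frac12u^TAu$ contributes nothing to an excess, and $E$ contributes $O(M^{-14})$. Also $r^3\phi_{j-1}=O(M^{-4})$. By (4.4), a step from a stage other than a call into the next stage has excess $-M+O(1)$. Steps within a call cell have nonpositive excess by induction. The step from a call cell into a return cell has excess $r^3O(M^2)-M+O(1)$. The very last step ends where $\phi_j=0$, and so has excess $O(M^2)$. ■

*Proof of Theorem* (1.4). Let $j=J-2$, so that $j\ge1$. By induction $n_j+2\le3^{2^j}$, and hence $n_j<2^{2^{J-1}}<n$. Let $u$ have dimension $n-n_j$, and apply Lemma (4.1) with

$$M=\lfloor\sigma^{-1/44}\rfloor,\qquad h=j+45,\qquad c=1,\qquad \xi_0=0.$$

Let $R_0\ge1$ be a constant which exceeds the bound on the norms of the points in (i). Define $f$ by

$$f\big(\xi/(2R_0)\big)=M^{-30}\chi(\xi/R_0)\big(\tfrac12\|u\|^2+\phi_j(x)\big). \tag{4.7}$$

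By (4.2), $|||f|||\le1$ for small $\sigma$.

Fix $W$ with $|||W|||\le\sigma$, and put $E(\xi)=M^{30}W(\xi/(2R_0))$. Since $M^{30}\sigma\le M^{-14}$, the function $\frac12\|u\|^2+E$ is a 1-background. For $\|\xi\|<R_0$ we have $F(\xi/(2R_0))=M^{-30}\Phi(\xi)$.

On the event of Lemma (4.1), the Newton steps for $F$ have length less than 1, and all but the last have nonpositive excess. Algorithm (1.2) therefore keeps $\Delta_k=1$ and produces $x_k=\xi_k/(2R_0)$ for $k<N$. Here $N\ge M^j\ge\sigma^{-j/45}$, and

$$\|\nabla F(x_k)\|\ge M^{-40-10j}\ge\sigma^J.$$

For each fixed $W$, the random function $f$ fails with probability $O(M^{-45})\le\sigma$. Now draw $W$ independently from the given distribution. By Fubini's theorem, some fixed realization of $f$ fails with probability at most $\sigma$. ■

The proof uses very little about the algorithm. It applies to any rule for the radius which accepts a step, and does not reduce the radius, when the actual reduction is at least the predicted one. It also applies to Newton's method with Armijo backtracking from the unit step, if the Armijo constant is at most $\frac12$. Since the iterates stay in the unit ball, the behavior of $W$ elsewhere is irrelevant.

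## 5. Linear perturbations.

A linear perturbation has the same gradient everywhere. It can therefore be measured to much higher accuracy, and the lower bound becomes exponential in $n$.

THEOREM (5.1). *Let $n\ge3$ and let $\sigma>0$ be sufficiently small in terms of $n$. For every probability distribution of vectors $v$ with $\|v\|\le\sigma$ there is a $C^\infty$ function $f$ with $|||f|||\le1$ which has the following property. With probability at least $1-\sigma$, Algorithm (1.2) applied to $F(x)=f(x)+v^Tx$ from $x_0=0$ satisfies $\|\nabla F(x_k)\|\ge\sigma^n$ for all $k<\sigma^{-(n-2)/23}$.*

*Proof.* Take $M=\lfloor\sigma^{-1/44}\rfloor$ and $h=45$. We use the cells of Section 4 and the scaling (4.7), with no variable $u$ and with $(t,z,y)\in R\times R^{n-2}\times R$. The function $E$ is now linear with gradient $O(M^{-14})$, and within each cell Newton's iteration acts on the variables separately.

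Let $\alpha=\partial_yE$. For $0\le i\le n-2$ define

$$\alpha_i(b)=-\sum_{l=1}^iM^{-1-4l}b_l.$$

We make $n-2$ measurements, and claim that $\alpha-\alpha_i(b)=O(M^{-10-4i})$ after the $i$th. This is true for $i=0$. Measurement $i+1$ uses the probe

$$Y(y)=\tfrac12M^{-5-4i}y^2-\alpha_i(b)y,$$

which produces exactly $y=-M^{5+4i}(\alpha-\alpha_i(b))=O(M^{-5})$. The rounding and write stages, with $p=0$, store this number in $b_{i+1}$ with error $O(M^{-9})$. This proves the claim, except with probability $(n-2)(3/M)^{45}\le\sigma$.

Let $r=M^{-2(n-2)}$ and $\eta=(\alpha-\alpha_{n-2}(b))/r^2$, so that $\eta=O(M^{-10})$. An entry stage with $Y(y)=\frac12y^2-\alpha_{n-2}(b)y$ produces $y=-r^2\eta$. All the steps so far have excess $-M+O(1)$.

Choose a smooth function $\Theta$ with $\Theta(\zeta+1)=\Theta(\zeta)-1$ and with $\Theta(\zeta)=\frac12(\zeta-1)^2$ for $|\zeta|\le\frac14$. The final stage has $t_{k+1}=t_k$ and

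$$Y(y)=r^3\Theta(y/r)-\alpha_{n-2}(b)y.$$

The bounds (4.2) remain valid. In this stage $t$ and $z$ do not move. If $y/r$ is within $\frac18$ of an integer $l$, the next iterate has $y/r=l+1-\eta$, and the step has excess $r^3(\eta-\frac12)<0$. Meanwhile $|\partial_y\Phi|\ge r^2/2$. This continues until $y$ reaches approximately 1, that is, for $1/r\ge\sigma^{-(n-2)/23}$ steps. After scaling, the gradient at these iterates and at all the earlier ones has norm at least $\sigma^n$. ■

## 6. Concluding remarks.

We have shown that a small random perturbation can bring the trust region Newton's method, without any modification, into its quadratically convergent phase within $\sigma^{-O(\log\log n)}$ iterations, and that no distribution of perturbations of size $\sigma$ improves the order of the exponent. Until that phase begins, the upper bound needs only steps which attain a fraction of the optimal reduction. This condition enters through Lemma (2.5) and inequality (2.3), which tie every slow iteration to a nearly degenerate critical point.

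The results are asymptotic in $\sigma$ for fixed $n$. We have not estimated how small $\sigma$ must be, and the constants in the exponents are crude, so the theorems do not predict iteration counts on particular test problems. Theorem (1.3) bounds the number of iterations with high probability, as in the notion of smoothed complexity used by Beier and Vöcking [2006]. It does not bound the expectation. The lower bounds concern methods which take the Newton step when it is acceptable, and not all minimization algorithms.

Linear perturbations and the series (3.1) are two extremes. We do not know the correct exponent for intermediate models, such as random polynomials of a fixed degree greater than one.
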